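# The Dirichlet Prior at Large Equivalent Sample Size: A Proof by Counting Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the equivalent sample size (ESS) of the BDeu score is large, the Bayes factor for an edge of a Bayesian network weighs a 'uniformity' measure of the data against the degrees of freedom [Steck, 2008]. As a result, an edge can be favoured between variables that are independent in the data. Our first contribution is a simpler proof of this theorem. To leading order, the log Bayes factor is proportional to the sum of the entries above the diagonal of a symmetric matrix indexed by the samples. The average entry of this matrix is the uniformity measure, and each diagonal entry equals the degrees of freedom. The proof also bounds the error explicitly for every ESS-value. In our second contribution, we show that this bound has the best possible order, and we correct the published description of the distributions for which the uniformity measure vanishes.

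## 1 INTRODUCTION

The BDeu score for Bayesian network structures [Buntine, 1991, Heckerman *et al.*, 1995] has one free parameter, the *equivalent sample size* (ESS), and the learned graph depends strongly on it [Steck & Jaakkola, 2002, Silander *et al.*, 2007]. The tendency of *large* ESS-values to produce dense graphs was explained in [Steck, 2008]. The main result of that paper, its Proposition 2, gives the leading term of the log Bayes factor for an edge. Its Proposition 1 and Corollary 1 interpret this term.

The original argument has two separate parts. The first expands a ratio of Gamma functions in each cell of four contingency tables, sums an arithmetic progression, and regroups the outcome into three sums. One of these collects the divergent terms and is shown to vanish, and the other two are identified. The second part studies the resulting measure by means of a Lagrange multiplier, a case distinction and a second-derivative condition.

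We know of no other proof. The later approximations in [Ueno, 2010, Ueno, 2011], reviewed in [Scutari, 2018], use Stirling's series and have an $\mathcal O(1)$ remainder, which exceeds the term sought here. The expansion in [Suzuki, 2017] concerns large samples at a fixed ESS. The closest older result is for a single multinomial variable: the Bayes factor against equiprobability peaks at a finite prior strength when Pearson's statistic exceeds its degrees of freedom [Good, 1975, Levin & Reeds, 1977].

Our first contribution (Section 3) derives both parts from one object, a kernel that records where two samples agree. We share with the original proof only the recursion $\Gamma(w+1)=w\Gamma(w)$ and the linearization of the logarithm. Because we sum over pairs of samples instead of cells, no divergent terms arise, and the leading term can be read off without regrouping. Because the kernel is a multiple of a projection, no optimization is needed. We use definitions from [Steck, 2008], but none of its results, and we number our statements to match.

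Our second contribution (Section 4) settles the exact strength of the theorem. It holds for fixed data as the ESS grows, whereas its remainder and the condition $\alpha\gg N$ cannot be read as uniform in the sample size $N$. Moreover, one accompanying claim, namely that dependence suffices for the edge to be favoured, is false. The heuristic approximation to the optimal ESS in [Steck, 2008] is a separate topic and is not treated here.

## 2 BRIEF REVIEW OF THE BDEU SCORE

Let $X_1,\dots,X_n$ be variables with finitely many states, at least two each, and let $D$ consist of $N\ge1$ complete samples. For a set $Y$ of variables, $|Y|$ is its number of joint states, with $|\emptyset|=1$. For a joint state $y$, let $N_y$ be the number of samples in that state, $\hat p(y)=N_y/N$ and $\alpha_y=\alpha/|Y|$, where $\alpha>0$ is the ESS. The BDeu score of a directed acyclic graph $G$ with parent sets $\Pi_i$ is

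$$p(D|\alpha,G)=\prod_{i=1}^n\prod_{\pi_i}\frac{\Gamma(\alpha_{\pi_i})}{\Gamma(N_{\pi_i}+\alpha_{\pi_i})}\prod_{x_i}\frac{\Gamma(N_{x_i,\pi_i}+\alpha_{x_i,\pi_i})}{\Gamma(\alpha_{x_i,\pi_i})}.\tag{1}$$

This equals 1 when there are no samples. Since $\Gamma(w+1)=w\Gamma(w)$, appending a sample $x$ multiplies it by

$$\prod_{i=1}^n\frac{N_{x_i,\pi_i}+\alpha_{x_i,\pi_i}}{N_{\pi_i}+\alpha_{\pi_i}}=\prod_{i=1}^n\frac1{|X_i|}\cdot\frac{1+|X_i,\Pi_i|\,N_{x_i,\pi_i}/\alpha}{1+|\Pi_i|\,N_{\pi_i}/\alpha},\tag{2}$$

where $x_i,\pi_i$ are the states in the new sample and the counts refer to the earlier samples. This is the standard sequential, or prequential, form of the score [Dawid, 1984, Heckerman *et al.*, 1995].

## 3 LARGE ESS-VALUE: A SUM OVER PAIRS OF SAMPLES

Let the graph $G^+$ arise from $G^-$ by adding the edge $A\leftarrow B$, and let $\Pi$ be the parent set of $A$ in $G^-$. We call a joint state $z=(a,b,\pi)$ a *cell*, and write $K=|A,B,\Pi|$ for the number of cells. For a quantity $f_Y$ that depends on a set $Y$ of variables, we abbreviate

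$$\Delta_Y f_Y=f_{A,B,\Pi}-f_{A,\Pi}-f_{B,\Pi}+f_\Pi .$$

In this notation, the uniformity measure of a distribution $p$ over the cells [Steck, 2008, Eq. 5] and the degrees of freedom are

$$U(p)=\Delta_Y\Big(|Y|\sum_y p(y)^2\Big),\qquad d_F=\Delta_Y|Y|=|\Pi|(|A|-1)(|B|-1).\tag{3}$$

### 3.1 AGREEMENT-KERNEL

This section introduces the kernel and obtains the properties of $U$ from it.

**Definition:** *For two cells $z,z'$, let $\delta_Y(z,z')$ equal $|Y|$ if they agree on all the variables in $Y$, and $0$ otherwise. The agreement-kernel is the symmetric function*

$$\kappa=\Delta_Y\delta_Y=(\delta_A-1)(\delta_B-1)\,\delta_\Pi .\tag{4}$$

Two independent draws from $p$ agree on $Y$ with probability $\sum_y p(y)^2$, and a cell always agrees with itself. Hence Eq. 3 says that

$$U(p)=\sum_{z,z'}p(z)\,p(z')\,\kappa(z,z'),\qquad d_F=\kappa(z,z)\ \text{ for every } z.\tag{5}$$

The proof of the main result needs nothing further about $U$. The next statement serves to interpret that result. For states $\pi$ with $p(\pi)>0$, to which its sums are restricted, put

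$$\begin{aligned}\mathrm{dep}(a,b|\pi)&=p(a,b|\pi)-p(a|\pi)\,p(b|\pi),\\ \mathrm{skew}(a,b|\pi)&=\big(p(a|\pi)-1/|A|\big)\big(p(b|\pi)-1/|B|\big).\end{aligned}$$

**Proposition 1:** *For every distribution $p$,*

$$U(p)=K\sum_{a,b,\pi}p(\pi)^2\,\big(\mathrm{dep}(a,b|\pi)+\mathrm{skew}(a,b|\pi)\big)^2 .\tag{6}$$

*In particular:*

- *$U$ is symmetric in $A$ and $B$, and non-negative;*
- *$U=0$ exactly when $\mathrm{dep}+\mathrm{skew}$ vanishes identically;*
- *if $A$ and $B$ are independent given $\Pi$, then $U=0$ exactly when $p(A|\pi)$ or $p(B|\pi)$ is uniform for each $\pi$ with $p(\pi)>0$.*

**Proof:** By Eq. 4, the matrix $P=\kappa/K$ has the entries $(1_{a=a'}-1/|A|)(1_{b=b'}-1/|B|)\,1_{\pi=\pi'}$. It acts on a table by subtracting the mean over $a$ and then the mean over $b$, so $P^2=P=P^\top$. Eq. 5 therefore gives $U=K\,p^\top Pp=K\|Pp\|^2$. Finally,

$$(Pp)(a,b,\pi)=p(a,b,\pi)-\frac{p(a,\pi)}{|B|}-\frac{p(b,\pi)}{|A|}+\frac{p(\pi)}{|A||B|},$$

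which is $p(\pi)(\mathrm{dep}+\mathrm{skew})$ if $p(\pi)>0$, and zero otherwise. □

**Aside:** Both devices are classical. Agreeing pairs, or 'collisions', are the usual means of estimating $\sum_y p(y)^2$ in tests of uniformity, e.g., [Goldreich & Ron, 2000]. The matrix $P$ is the projection onto the interaction terms in the two-way analysis of variance, e.g., [Scheffé, 1959], applied to each state $\pi$.

### 3.2 EXPANSION OF THE BAYES FACTOR

We now state the main result of [Steck, 2008], with an explicit remainder.

**Proposition 2:** *For all data $D$ and all $\alpha>0$,*

$$\log\frac{p(D|\alpha,G^+)}{p(D|\alpha,G^-)}=\frac N{2\alpha}\big\{N\,U(\hat p)-d_F\big\}+R,\qquad |R|\le\frac{K^2N^3}{3\alpha^2}.\tag{7}$$

We draw three consequences and then give the proof.

First, for fixed data and $\alpha\to\infty$, the remainder is $\mathcal O(N^2/\alpha^2)$, as stated in [Steck, 2008]. Our bound shows that the implied constant is at most $K^2N/3$, and Section 4.1 shows that this growth with $N$ cannot be avoided. Cells with zero counts are allowed.

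Second, comparing the two terms in Eq. 7 gives an explicit threshold.

**Corollary 1:** *Suppose that $N\,U(\hat p)\ne d_F$, and let*

$$\alpha>\alpha^+=\frac{2K^2N^2}{3\,|N\,U(\hat p)-d_F|}.$$

- *If $N\,U(\hat p)>d_F$, then $G^+$ has a strictly larger score than $G^-$.*
- *If $N\,U(\hat p)<d_F$, then $G^-$ has a strictly larger score than $G^+$.*

Suppose that $A$ and $B$ are conditionally independent in the data. By Eq. 6, the edge is nevertheless favoured for large $\alpha$ whenever $NK\sum_{a,b,\pi}\hat p(\pi)^2\,\mathrm{skew}(a,b|\pi)^2>d_F$. This is the effect discovered in [Steck, 2008].

Third, if $N\,U(\hat p)>d_F$ for every choice of $A$, $B$ and $\Pi$, then only complete graphs maximize the score for large $\alpha$. Indeed, there are finitely many thresholds, and any incomplete graph can be given another edge along a topological order.

**Proof of Proposition 2:** Let $z_1,\dots,z_N$ be the cells of the samples, and put $u_{Y,t}=\frac1\alpha\sum_{s<t}\delta_Y(z_s,z_t)$. This is $|Y|/\alpha$ times the number of earlier samples that agree with sample $t$ on $Y$. Only the factor of node $A$ in Eq. 2 differs between the two graphs, so

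$$\log\frac{p(D|\alpha,G^+)}{p(D|\alpha,G^-)}=\sum_{t=1}^N\Delta_Y\log(1+u_{Y,t})=\frac1\alpha\sum_{s<t}\kappa(z_s,z_t)+R,\tag{8}$$

where $R$ is the error of replacing each $\log(1+u)$ by $u$.

By Eq. 5, the symmetric $N\times N$ matrix $\kappa(z_s,z_t)$ has total sum $N^2U(\hat p)$ and trace $Nd_F$. The sum above its diagonal is half their difference, which gives the leading term in Eq. 7.

As for $R$, we have $0\le u_{Y,t}\le K(t-1)/\alpha$, and $0\le u-\log(1+u)\le u^2/2$ for all $u\ge0$. Since $\Delta_Y$ has two terms of each sign, $|R|\le\sum_{t=1}^N K^2(t-1)^2/\alpha^2\le K^2N^3/(3\alpha^2)$. □

### 3.3 ILLUSTRATION

Let $A$ and $B$ take values in $\{0,1\}$, and let $\Pi=\emptyset$. Give sample $t$ the sign $\sigma_t=+1$ if $a_t=b_t$, and $\sigma_t=-1$ otherwise. Then $\kappa(z_s,z_t)=\sigma_s\sigma_t$, and the central step of the proof becomes

$$\sum_{s<t}\sigma_s\sigma_t=\frac{S^2-N}2,\qquad S=\sum_t\sigma_t=N_{00}+N_{11}-N_{01}-N_{10}.$$

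For large ESS-values, the edge is thus favoured if $|S|>\sqrt N$ and disfavoured if $|S|<\sqrt N$. The numerical example in [Steck, 2008] has $N=100$ and independent variables with $\hat p(A=1)=\hat p(B=1)=\zeta$, so that $S=100(1-2\zeta)^2$. The edge is eventually favoured for $\zeta=0.3$, where $S=16$, but not for $\zeta=0.4$, where $S=4$.

## 4 UNDERSTANDING THE LIMITS OF THE THEOREM

Two examples show that the differences between our statements and the original wording are necessary. In both, $A$ and $B$ are binary and $\Pi=\emptyset$, so that $d_F=1$ and $U(\hat p)=S^2/N^2$.

### 4.1 ORDER OF THE REMAINDER

Let all $N$ samples be identical, a data set also considered in [Suzuki, 2017], and let $\alpha\ge2N$. With $v=(t-1)/\alpha\le1/2$, sample $t$ contributes to Eq. 8 the amount

$$\log\frac{(1+4v)(1+v)}{(1+2v)^2}=\log\Big(1+\frac v{(1+2v)^2}\Big)\le\frac v{1+2v}\le v-v^2 .$$

The terms $v$ add up to $N(N-1)/(2\alpha)$, which is the leading term in Eq. 7 because $U(\hat p)=1$. Hence

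$$R\le-\sum_{t=1}^N\frac{(t-1)^2}{\alpha^2}\le-\frac{(N-1)^3}{3\alpha^2}.$$

The order $N^3/\alpha^2$ is therefore attained. No bound $CN^2/\alpha^2$ holds with $C$ independent of $N$, however large $\alpha/N$ is required to be.

### 4.2 DEPENDENCE VERSUS SKEWNESS

Proposition 1 of [Steck, 2008] asserts that $U=0$ forces conditional independence. Its Corollary 1 accordingly lists notable dependence as sufficient for $N\,U(\hat p)>d_F$. However, the two summands in Eq. 6 can cancel. For a positive integer $m$, consider the counts

$$\begin{pmatrix}N_{00}&N_{01}\\N_{10}&N_{11}\end{pmatrix}=m\begin{pmatrix}1&2\\2&3\end{pmatrix},\qquad N=8m.$$

Pearson's statistic for independence equals $N/225$, so the dependence becomes arbitrarily significant as $m$ grows. Yet $S=0$, so $U(\hat p)=0$, and the edge is disfavoured for all $\alpha>\alpha^+$. The stationarity condition in the original proof (its Eq. 6) is correct and amounts to $Pp=0$. It makes the table a *sum* of a function of $a$ and a function of $b$, which need not be a product.

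The same data show that the second case of Corollary 1 cannot hold with a threshold $cN$ for a universal constant $c$. Fix $c>0$, put $\alpha=cN$, and let $m\to\infty$. Let $q$ be the uniform distribution and $\tilde p=(\hat p+cq)/(1+c)$. By Eq. 1 and Stirling's formula, $\log\Gamma(w)=w\log w-w+\mathcal O(\log w)$ as $w\to\infty$, the log Bayes factor equals

$$\Delta_Y\sum_y\log\frac{\Gamma\big((N+\alpha)\,\tilde p(y)\big)}{\Gamma\big(\alpha\,q(y)\big)}=(N+\alpha)\,I(\tilde p)-\alpha\,I(q)+\mathcal O(\log N),$$

where $I$ is the mutual information between $A$ and $B$. Here $I(q)=0$. The table $\tilde p$ is proportional to a matrix with determinant $(1+2c)(3+2c)-(2+2c)^2=-1$, so $I(\tilde p)>0$. For large $N$, the edge is therefore favoured at $\alpha=cN$, even though $N\,U(\hat p)-d_F=-1$.

## 5 CONCLUSIONS

We gave a simpler proof of Steck's theorem on large ESS-values. To first order, each pair of samples adds $\kappa/\alpha$ to the log Bayes factor. Summing over all ordered pairs produces the uniformity measure, and the penalty $d_F$ appears because a sample is not paired with itself. The same kernel expresses the measure as a sum of squares, in which dependence and skewness enter as two summands. Either one alone can cause an edge to be favoured, but together they may cancel. The error bound holds for every ESS-value, and its order in $N$ and $\alpha$ cannot be improved.
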